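# On Layer-wise Preconditioning and Provable Sampling from the Matrix Bingham Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix Bingham distribution has density proportional to $\exp\operatorname{tr}(V^\top AV)$ on the $k$-dimensional subspaces of $\mathbb R^d$. It is the exponential mechanism of private PCA and the posterior of several Bayesian low-rank models. Polynomial-time samplers are known for $k=1$ and over the complex numbers. We settle the real case for every rank.

Our starting point is that Kronecker-factored preconditioning makes the subspace dynamics of a two-layer linear network exactly linear. Under Gaussian label noise, these dynamics are reversible for the matrix Bingham law. We prove that they mix from every initialization in $\widetilde O(d+\Delta)$ steps, where $\Delta$ is the spread of the spectrum of $A$. No eigengap is needed. Two rejection steps then give a sampler whose cost does not depend on $A$ at all. We also obtain a dimension-free Poincaré inequality and an efficient implementation of the real rank-$k$ exponential mechanism with pure differential privacy.

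## 1 Introduction

Many procedures in statistics call for a random subspace that favors the leading eigenspace of a symmetric matrix $A\in\mathbb R^{d\times d}$. The standard choice is the matrix Bingham distribution (Chikuse, 2003),

$$\pi_A(d\mathcal V)\ \propto\ \exp\big(\operatorname{tr}(V^\top AV)\big)\,\mu(d\mathcal V).\tag{1}$$

Here $\mu$ is the uniform law on $k$-dimensional subspaces and $V$ is an orthonormal basis of $\mathcal V$. Chaudhuri et al. (2013) proposed one draw from (1) as a mechanism for differentially private PCA. They implemented it with the Gibbs sampler of Hoff (2009) and left its convergence time open, so their privacy proof covers only the ideal draw.

Later work solved two neighboring problems. For $k=1$, Kapralov and Talwar (2013) and Ge et al. (2021) gave polynomial-time samplers. Leake et al. (2021) treated every rank over $\mathbb C$, using a reduction to a log-concave density that does not carry over to $\mathbb R$. To our knowledge, the following has remained open.

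> *Can the real matrix Bingham distribution be sampled in polynomial time, for every rank and every matrix?*

Our answer comes from the theory of neural network optimizers. Zhang et al. (2025) studied a stylized version of KFAC on two-layer linear networks. Their key idea is to precondition the representation gradient on both sides, by the Gram matrix of the head and by the input covariance. Both matrices then cancel from the contraction, which gives local convergence at a condition-number-free rate, down to a floor caused by label noise. They bound the size of this floor. We ask about its law.

> *Which distribution does a preconditioned network settle into under label noise, and how quickly?*

The distribution turns out to be (1). The same cancellation also lets us analyze convergence globally.

**Contributions.** Write $\Delta=\lambda_{\max}(A)-\lambda_{\min}(A)$.

- We show that stylized KFAC with label noise gives a reversible Markov chain for $\pi_A$, with no discretization error. From any start, it is within total variation $\xi$ of $\pi_A$ after $O\big((d+\Delta)\log((d+\Delta)/\xi)\big)$ steps (Section 3.1).
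- We deduce that every $\pi_A$ satisfies a Poincaré inequality with constant $2$. We also prove convergence in pointwise relative error, which yields pure differential privacy (Sections 3.1 and 3.1.1).
- We give a sampler using $\widetilde O(d^3k^3)$ expected operations for every $A$, with polylogarithmic dependence on the accuracy (Section 3.2).

Appendix A discusses further related work and the origins of our techniques.

**Notation.** Throughout, $1\le k<d$ and $N=k(d-k)$. Subspaces are calligraphic, and the matching italic letter is an orthonormal basis. We set $\operatorname{dist}(\mathcal U,\mathcal V)=\|UU^\top-VV^\top\|_{\rm op}$. A *standard Gaussian* matrix has i.i.d. $\mathsf N(0,1)$ entries. We write $\mathcal V_\star$ for a leading $k$-dimensional eigenspace of $A$, and define the energy

$$H(\mathcal V)=\operatorname{tr}(V_\star^\top AV_\star)-\operatorname{tr}(V^\top AV)\ge0 .$$

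Running times count operations on real numbers. A Gaussian or uniform draw has unit cost, and a symmetric eigendecomposition costs $O(d^3)$.

## 2 Kronecker-Factored Preconditioning with Label Noise

Fix a design $X\in\mathbb R^{n\times d}$ with $\Sigma=X^\top X\succ0$, and a teacher $\Theta\in\mathbb R^{d\times d}$ of any rank. The labels are $Y=X\Theta^\top+\mathcal E$, with $\mathcal E$ standard Gaussian. We fit a head $F\in\mathbb R^{d\times k}$ and a full-rank representation $G\in\mathbb R^{k\times d}$ using the loss $\mathcal L(F,G)=\frac12\|Y-XG^\top F^\top\|_F^2$. With unit step sizes, the stylized KFAC iteration of Zhang et al. (2025) is

$$
\begin{aligned}
F_+&=F-\nabla_F\mathcal L(F,G)\,(G\Sigma G^\top)^{-1},\\
G_+&=\operatorname{Ortho}\big(G-(F_+^\top F_+)^{-1}\nabla_G\mathcal L(F_+,G)\,\Sigma^{-1}\big),
\end{aligned}\tag{2}
$$

where Ortho orthonormalizes the rows. We keep the design fixed and redraw $\mathcal E$ before each line.

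**Lemma 2.1.** *Let $M=\Theta\Sigma^{1/2}$. There are independent standard Gaussian matrices $Z,Z'\in\mathbb R^{d\times d}$ such that, almost surely,*

$$\operatorname{col}(F_+)=(M+Z)\operatorname{col}(\Sigma^{1/2}G^\top),\qquad \operatorname{col}(\Sigma^{1/2}G_+^\top)=(M+Z')^\top\operatorname{col}(F_+).$$

*Proof.* Put $\widehat\Theta=Y^\top X\Sigma^{-1}$. The gradients are $(FG-\widehat\Theta)\Sigma G^\top$ and $F^\top(FG-\widehat\Theta)\Sigma$. Hence $F_+=\widehat\Theta\Sigma G^\top(G\Sigma G^\top)^{-1}$. The argument of Ortho is $(F_+^\top F_+)^{-1}F_+^\top\widehat\Theta'$, where the prime marks the second draw of noise. Finally, $\widehat\Theta\Sigma^{1/2}=M+\mathcal E^\top X\Sigma^{-1/2}$, and $X\Sigma^{-1/2}$ has orthonormal columns. ∎

Thus the current weights affect the next subspace only through the current subspace, which is moved by a random linear map. When $M$ is symmetric, both lines of (2) have the same law.

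## 3 Sampling via Kronecker-Factored Preconditioning

Given $A$, choose a symmetric $M$ such that $M^2-2A$ is a multiple of the identity. We study the chain

$$\mathcal V_+=\operatorname{col}(MV+Z),\qquad Z\in\mathbb R^{d\times k}\text{ standard Gaussian},\tag{3}$$

and call its kernel $\mathsf P$. This is one line of (2). It is also the noisy power method (Hardt and Price, 2014) with constant Gaussian noise. Once $A$ is diagonalized, a step costs $O(dk^2)$. Set

$$L=\|M\|_{\rm op},\qquad \tau=4L^2+12(d-k)+1,\qquad\rho=1-1/\tau .$$

Our default choice is $M=\big(2A-2\lambda_{\min}(A)I\big)^{1/2}$, for which $\tau=8\Delta+12(d-k)+1$.

### 3.1 Rapid Mixing

**Langevin dynamics.** A natural approach to (1) is noisy gradient descent on $H$. The Ricci curvature of the Grassmannian is of order $d$, while the Hessian of $H$ has eigenvalues as low as $-2\Delta$. The usual curvature criterion therefore applies only when $\Delta\lesssim d$. Arguments that localize near $\mathcal V_\star$ need an eigengap.

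**Stylized KFAC.** For the chain (3), we can work with the linear structure instead. We first identify the stationary law.

**Proposition 3.1.** *The kernel $\mathsf P$ is reversible for $\pi_A$. Its density with respect to $\mu$ is at most $\tau^N$.*

Our main result holds for every symmetric $A$.

**Theorem 3.2.** *For all $t\ge1$ and all $k$-dimensional subspaces $\mathcal V,\mathcal U$,*

$$\big\|\mathsf P^t(\mathcal V,\cdot)-\pi_A\big\|_{\rm TV}\le 2k\sqrt\tau\,\rho^{\,t},\tag{4}$$

$$\left|\frac{d\mathsf P^t(\mathcal V_\star,\cdot)}{d\pi_A}(\mathcal U)-1\right|\le 2k\,\tau^{N+1/2}\rho^{\,t-1}.\tag{5}$$

The proof is in Appendix B. We drive two copies of the chain with the same linear maps. If the two subspaces share $k-1$ dimensions at the start, they do so forever. Their difference is then an angle in a moving plane, acted on by random $2\times2$ matrices. Given the motion of the plane, these matrices are independent and have an explicit law. We show that the square root of the angle decays in expectation, whatever path the plane takes.

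The theorem also gives a functional inequality. We use the metric in which $s\mapsto\operatorname{col}(V+sZ)$ has speed $\|(I-VV^\top)Z\|_F$ at $s=0$.

**Corollary 3.3.** *For all $d,k,A$ and all smooth $f$,*
$$\operatorname{Var}_{\pi_A}(f)\le2\,\mathbb E_{\pi_A}\|\nabla f\|^2 .$$

No constant below $1/4$ is possible, as the case $d=2$, $k=1$, $A=0$ shows.

#### 3.1.1 Private PCA

Pure differential privacy requires control of density ratios, which (5) provides. For utility, we use the following bound.

**Lemma 3.4.** *For every $A$, we have $\mathbb E_{\pi_A}e^{H/2}\le2^N$.*

Let $x_1,\dots,x_n\in\mathbb R^d$ have norm at most one, and let $\Sigma=\sum_ix_ix_i^\top$. Two datasets are neighbors if they differ in one record.

**Corollary 3.5.** *Let $\varepsilon\in(0,1]$, $A=\varepsilon\Sigma/4$ and $\bar\tau=2\varepsilon n+12d$. Run (3) from $\mathcal V_\star$, with the default $M$, for*

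$$t=1+\Big\lceil\bar\tau\Big((N+\tfrac12)\log\bar\tau+\log\frac{16k}{\varepsilon}\Big)\Big\rceil$$

*steps, and release the final subspace $\mathcal V$. Its density is within a factor $1\pm\varepsilon/8$ of that of $\pi_A$, and the release is $\varepsilon$-differentially private. With probability at least $1-\delta$,*

$$\sum_{i\le k}\lambda_i(\Sigma)-\operatorname{tr}(V^\top\Sigma V)\le\frac8\varepsilon\Big(N\log2+\log\frac2\delta\Big).$$

Error of this order, up to logarithms, was already known for the ideal mechanism. The new point is the implementation. Its number of steps is nearly linear in $n$ and does not depend on the records.

### 3.2 Removing the Dependence on the Spectrum

The linear dependence on $\Delta$ cannot be improved for the chain (3). Take $d=3$, $k=1$ and $A=\Delta\operatorname{diag}(1,1,0)$, and let $\varphi$ be the azimuth of the line spanned by a unit vector $v$. The function $\cos2\varphi$ has variance $1/2$ under $\pi_A$. When $v_1^2+v_2^2\ge1/2$, one step gives $\mathbb E\sin^2(\varphi_+-\varphi)\le2/\Delta$. By Lemma 3.4, the remaining event has probability at most $4e^{-\Delta/4}$. So the spectral gap is $O(1/\Delta)$.

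However, eigendirections far from the $k$-th eigenvalue have nearly Gaussian fluctuations. We can sample them directly and run the chain only on the rest.

**Theorem 3.6.** *There is an algorithm that, given any symmetric $A$, any $k$ and $\xi\in(0,1/2)$, outputs a subspace whose law is within total variation $\xi$ of $\pi_A$. Its expected number of operations is*

$$O\Big(d^2k^2\big(dk+\log(1/\xi)\big)\log(d/\xi)\Big).$$

The proof is in Appendix C.

**Remark 3.7 (Bayesian reduced-rank regression).** Suppose $Y=XG^\top F^\top+\sigma\mathcal E$, with known $\sigma$ and any number of outputs. Let $V=(X^\top X)^{1/2}G^\top$ be a uniform orthonormal frame, and let $F$ have i.i.d. $\mathsf N(0,g\sigma^2)$ entries. Integrating out $F$ shows that the posterior of $\mathcal V$ is $\pi_A$, where

$$A=\frac{g}{2\sigma^2(1+g)}W^\top W,\qquad W=Y^\top X(X^\top X)^{-1/2}.$$

Given $V$, the head is Gaussian. Theorem 3.6 therefore samples this posterior at a cost independent of the noise level and of all condition numbers.

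## 4 Discussion

Two-sided preconditioning turns noisy training of a two-layer linear network into a product of independent random matrices. This structure gives a polynomial-time sampler for the real matrix Bingham distribution.

Our guarantees are stated in real arithmetic, and we have not analyzed rounding. We also do not treat the two-matrix density $\exp\operatorname{tr}(BV^\top AV)$ for non-scalar $B$, which Leake et al. (2021) handle over $\mathbb C$. That density is not a function of a single subspace, and we know of no linear recursion that preserves it.

## A Extended Background and Related Work

**Sampling on Grassmannians.** The Gibbs sampler of Hoff (2009) and the rejection sampler of Kent et al. (2018) apply to (1), but we know of no polynomial bound for either as $k$ grows. Kapralov and Talwar (2013) and Amin et al. (2019) reach higher rank through successive rank-one draws, which produce a different law. Moitra and Risteski (2020) prove mixing for matrix factorization posteriors at low temperature, near the manifold of optima. Yun and Dudeja (2025) study the exponential mechanism for PCA in a high-dimensional limit.

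**Alternating methods.** The link between alternating least squares and perturbed power iteration goes back at least to Jain et al. (2013). Hardt and Price (2014) use the noisy power method for approximate differential privacy, treating the noise as an error term. Koop et al. (2010) give a Gibbs sampler for cointegration that alternates Gaussian draws with orthonormalization. The reversibility in Proposition 3.1 is essentially a symmetric case of their construction. Our main contribution is the convergence analysis.

**Random matrix products.** Reducing to neighboring states is the path coupling idea of Bubley and Dyer (1997). Lessa (2021) studies gaps between Lyapunov exponents by conditioning on a flag with one subspace omitted. Bednarski et al. (2025) show that additive noise creates gaps between the singular values of a product. Using the square root of the projective Jacobian is a classical device (Furstenberg, 1963; see Goldsheid, 2022, for non-identical factors). In our setting the conditional law factorizes, which gives explicit rates that are polynomial in the dimension.

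## B Proofs and Additional Details for Section 3.1

### B.1 Proof of Proposition 3.1

Put $C=U^\top MV$. For $B\in\mathbb R^{k\times k}$,

$$\|UB-MV\|_F^2=\|B-C\|_F^2+\|MV\|_F^2-\|C\|_F^2 .$$

Apply Lemma D.1 to the Gaussian density of $MV+Z$. The transition density with respect to $\mu$ is

$$p(\mathcal V,\mathcal U)=e^{-\frac12\|MV\|_F^2+\frac12\|C\|_F^2}\ \frac{\mathbb E|\det(C+\Gamma)|^{d-k}}{\mathbb E|\det\Gamma|^{d-k}},\tag{6}$$

where $\Gamma$ is a $k\times k$ standard Gaussian matrix. The constant is determined by the case $M=0$, where $p\equiv1$.

The density $\varpi=d\pi_A/d\mu$ is proportional to $e^{\frac12\|MV\|_F^2}$. Exchanging $\mathcal U$ and $\mathcal V$ transposes $C$. Hence $\varpi(\mathcal V)p(\mathcal V,\mathcal U)$ is symmetric, which is reversibility.

The exponential factor in (6) is at most one. Write $|\det(C+\Gamma)|$ as the product of the distances from each column to the span of the previous columns. Given those columns, the $i$-th distance is at most $L+\chi_{k-i+1}$, where $\chi_j$ is a chi variable with $j$ degrees of freedom. When $C=0$, it equals $\chi_{k-i+1}$.

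For $q=d-k\ge1$, we have $(\mathbb E\chi_j^q)^{1/q}\ge\mathbb E\chi_1\ge1/2$. Minkowski's inequality then gives $\mathbb E(L+\chi_j)^q\le(1+2L)^q\,\mathbb E\chi_j^q$. Therefore $p\le(1+2L)^N\le\tau^N$. ∎

### B.2 Proof of Theorem 3.2

Set $m=d-k-1\ge0$, so that $\tau=4\big(L^2+3(m+1)\big)+1$. For $C\in\mathbb R^{2\times2}$, let $\nu_C$ be the law on $2\times2$ matrices with density

$$q_C(B)\ \propto\ |\det B|^m\,e^{-\frac12\|B-C\|_F^2}.$$

#### Reducing to two dimensions

Let $W_t=M+Z_t$, with independent standard Gaussian $Z_t\in\mathbb R^{d\times d}$. These matrices are almost surely invertible. From any start, $\mathcal V_t=W_t\mathcal V_{t-1}$ is a copy of the chain (3).

Consider pairs $\phi=(\mathcal S,\mathcal T)$ with $\mathcal S\subset\mathcal T$, of dimensions $k-1$ and $k+1$. Choose measurably an orthonormal basis $Q(\phi)\in\mathbb R^{d\times2}$ of $\mathcal T\cap\mathcal S^\perp$. The $k$-dimensional subspaces between $\mathcal S$ and $\mathcal T$ are $\mathcal S\oplus\mathbb R\,Qx$, for nonzero $x\in\mathbb R^2$. The distance between two of them is $|\sin\angle(x,x')|$.

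Fix $\phi_0$. Define $\phi_t=W_t\phi_{t-1}$, $Q_t=Q(\phi_t)$ and $B_t=Q_t^\top W_tQ_{t-1}$. Then

$$W_t\big(\mathcal S_{t-1}\oplus\mathbb R\,Q_{t-1}x\big)=\mathcal S_t\oplus\mathbb R\,Q_tB_tx .\tag{7}$$

**Lemma B.1.** *Given $\phi_0,\dots,\phi_t$, the matrices $B_1,\dots,B_t$ are independent. The law of $B_i$ is $\nu_{C_i}$, where $C_i=Q_i^\top MQ_{i-1}$ satisfies $\|C_i\|_{\rm op}\le L$.*

*Proof.* Condition on $W_1,\dots,W_{i-1}$ and on the restriction of $W_i$ to $\mathcal S_{i-1}$. This determines $\mathcal S_i$. Since the columns of $Q_{i-1}$ are orthogonal to $\mathcal S_{i-1}$, the matrix $Z_iQ_{i-1}$ is still standard Gaussian.

Let $\Pi$ be the projection onto $\mathcal S_i^\perp$, a space of dimension $m+2$. The matrix $\Pi W_iQ_{i-1}=Q_iB_i$ is Gaussian on this space, with mean $\Pi MQ_{i-1}$ and identity covariance. Its column space is $\mathcal T_i\cap\mathcal S_i^\perp$. By Lemma D.1, the density of $B_i$ given this column space is proportional to

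$$|\det B|^m\exp\big(-\tfrac12\|Q_iB-\Pi MQ_{i-1}\|_F^2\big)\ \propto\ q_{C_i}(B).$$

So, given the past, $(\phi_i,B_i)$ has law $\kappa(\phi_{i-1},d\phi_i)\,\nu_{C_i}(dB_i)$, where $\kappa(\phi,\cdot)$ is the law of $W_1\phi$. Here $C_i$ depends only on $(\phi_{i-1},\phi_i)$. Multiplying these laws over $i$ proves the claim. ∎

#### A scalar estimate

**Lemma B.2.** *Let $r$ have density $f(r)\propto|r|^\ell e^{-(r-b)^2/2}$ on $\mathbb R$, where $\ell\in\{0,\dots,m\}$ and $|b|\le L$. Then*

$$\mathbb E|r|\le\frac{\sqrt\tau}2,\qquad \big(\mathbb E|r|^{1/2}\big)^2\le\rho\,\mathbb E|r|,\qquad\sup f\le\frac2{\sqrt\pi}.$$

*Proof.* Put $\psi(r)=r^2-br-(\ell+1)$, so that $(rf)'=-\psi f$. Integration by parts gives $\mathbb E[g\psi]=\mathbb E[rg'(r)]$ for each of the following three functions.

- For $g=1$, we get $\mathbb E\psi=0$. Thus $\mathbb Er^2=b\,\mathbb Er+\ell+1\le\frac12b^2+\frac12\mathbb Er^2+\ell+1$. This gives $\mathbb Er^2\le b^2+2(\ell+1)\le\tau/4$, and hence the first claim.
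- For $g=\psi$, we get $\mathbb E\psi^2=\mathbb E[2r^2-br]=\mathbb Er^2+\ell+1\le(\tau-1)/4$.
- For $g=|r|^{1/2}$, we get $\operatorname{Cov}(g,\psi)=\frac12\mathbb Eg$. By Cauchy–Schwarz, $(\mathbb Eg)^2\le(\tau-1)\operatorname{Var}(g)$. This rearranges to the second claim.

For the third claim, assume $b\ge0$ by symmetry. The maximum of $f$ is attained at $r_0=(b+\sqrt{b^2+4\ell})/2\ge\sqrt\ell$, where $f'(r_0)=0$. For $r>r_0$, we have $(\log f)''=-1-\ell/r^2\ge-2$. Hence $1\ge f(r_0)\int_0^\infty e^{-u^2}du=f(r_0)\sqrt\pi/2$. ∎

#### Bounding the contraction factor

For an invertible $B\in\mathbb R^{2\times2}$ and a unit vector $x$, let $j(B,x)=|\det B|/\|Bx\|^2$. Direct computation gives

$$j(B'B,x)=j\Big(B',\frac{Bx}{\|Bx\|}\Big)\,j(B,x),\tag{8}$$

$$|\sin\angle(Bx,Bx')|=|\sin\angle(x,x')|\,\sqrt{j(B,x)\,j(B,x')}.\tag{9}$$

**Lemma B.3.** *Let $B_i\sim\nu_{C_i}$ be independent, with $\|C_i\|_{\rm op}\le L$. For every unit vector $x$ and every $t\ge1$,*

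$$\mathbb E\,j(B_t\cdots B_1,x)^{1/2}\le2\tau^{1/4}\rho^{\,t}.$$

*Proof.* Identify lines in $\mathbb R^2$ with angles in $[0,\pi)$, and let $O_\theta$ be the rotation by $\theta$. The matrices that send the line $\theta$ to the line $\theta'$ are

$$B=O_{\theta'}\begin{pmatrix}r&u\\0&s\end{pmatrix}O_\theta^\top .\tag{10}$$

For such a matrix, $j(B,O_\theta e_1)=|s/r|$. Given one law $\nu_C$ and $a\in\{0,\frac12,1\}$, define

$$K_a(\theta,\theta')=\int_{\mathbb R^3}|r|^{1-a}|s|^a\,q_C(B)\,dr\,ds\,du .$$

We establish four properties of these kernels.

*(i) $\int K_0(\theta,\theta')\,d\theta'=1$.* Fix $\theta$. The first column of $BO_\theta$ has signed polar coordinates $(r,\theta')$, and its second column is a rotation of $(u,s)$. Hence $dB=|r|\,dr\,ds\,du\,d\theta'$, which gives (i). The same change of variables shows that, for $f\ge0$,

$$\mathbb E\big[j(B,O_\theta e_1)^{1/2}f(\theta')\big]=\int K_{1/2}(\theta,\theta')f(\theta')\,d\theta',\tag{11}$$

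where $\theta'$ on the left is the image of the line $\theta$ under $B$.

*(ii) $\int K_1(\theta,\theta')\,d\theta=1$.* Fix $\theta'$. The second row of $O_{\theta'}^\top B$ is $s\,(O_\theta e_2)^\top$, and its first row is a rotation of $(r,u)$. Hence $dB=|s|\,dr\,ds\,du\,d\theta$.

*(iii) $K_1\le2\sqrt{\tau/\pi}$.* By (ii), $K_1(\cdot,\theta')$ is the density of the direction of that second row, up to a quarter turn. Condition on the first row. The coordinates of the second row parallel and perpendicular to it are then independent. Their densities $f_1,f_2$ have the form in Lemma B.2, with $\ell=0$ and $\ell=m$. The conditional density of the direction at an angle $\alpha$ is

$$\int_{\mathbb R}|s|\,f_1(s\cos\alpha)\,f_2(s\sin\alpha)\,ds .$$

If $\cos^2\alpha\ge1/2$, this is at most

$$\frac{\sup f_2}{\cos^2\alpha}\int|w|f_1(w)\,dw\le2\sqrt{\tau/\pi}.$$

Otherwise, exchange the roles of $f_1$ and $f_2$. Averaging over the first row gives (iii) at every point.

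*(iv) $K_{1/2}\le\rho\sqrt{K_0K_1}$.* Fix both angles and let $b=O_{\theta'}^\top CO_\theta$. In the coordinates (10),

$$q_C(B)\ \propto\ |r|^me^{-(r-b_{11})^2/2}\cdot|s|^me^{-(s-b_{22})^2/2}\cdot e^{-(u-b_{12})^2/2}.$$

This is a product measure, and $|b_{11}|,|b_{22}|\le L$. Taking expectations under its normalization, Lemma B.2 gives

$$\frac{K_{1/2}^2}{K_0K_1}=\frac{(\mathbb E|r|^{1/2})^2}{\mathbb E|r|}\cdot\frac{(\mathbb E|s|^{1/2})^2}{\mathbb E|s|}\le\rho^2 .$$

Now let $\theta_0$ be the angle of $x$. Write $K_a^{(i)}$ for the kernel of $\nu_{C_i}$ evaluated at $(\theta_{i-1},\theta_i)$. By (8), (11), property (iv) and Cauchy–Schwarz,

$$\mathbb E\,j(B_t\cdots B_1,x)^{1/2}=\int\prod_iK^{(i)}_{1/2}\le\rho^{\,t}\Big(\int\prod_iK_0^{(i)}\Big)^{1/2}\Big(\int\prod_iK_1^{(i)}\Big)^{1/2},$$

where all integrals are over $\theta_1,\dots,\theta_t$.

The first integral on the right equals one by (i). In the second, bound $K_1^{(1)}$ using (iii). Then integrate out $\theta_1,\dots,\theta_{t-1}$, in that order, using (ii). The variable $\theta_t$ contributes a factor $\pi$. So the second integral is at most $2\sqrt{\pi\tau}\le4\sqrt\tau$. ∎

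#### Completing the bound

Call $\mathcal V,\mathcal V'$ *adjacent* if their intersection has dimension $k-1$. For such a pair, take $\phi_0=(\mathcal V\cap\mathcal V',\mathcal V+\mathcal V')$ and drive both chains with the same matrices $W_t$. Condition on $\phi_0,\dots,\phi_t$. Equations (7) and (9), Cauchy–Schwarz, and Lemmas B.1 and B.3 give

$$\mathbb E\operatorname{dist}(\mathcal V_t,\mathcal V'_t)^{1/2}\le2\tau^{1/4}\rho^{\,t}.\tag{12}$$

The pair remains adjacent at all times.

Adjacent subspaces have bases that differ in one column and satisfy $\|V-V'\|_F\le\sqrt2\operatorname{dist}(\mathcal V,\mathcal V')$. The total variation between the laws of $MV+Z$ and $MV'+Z$ is at most $\|M(V-V')\|_F/\sqrt{2\pi}$. Therefore

$$\|\mathsf P(\mathcal V,\cdot)-\mathsf P(\mathcal V',\cdot)\|_{\rm TV}\le\min\{1,L\operatorname{dist}(\mathcal V,\mathcal V')\}\le\big(L\operatorname{dist}(\mathcal V,\mathcal V')\big)^{1/2}.$$

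For $t\ge2$, apply this bound to the last step and (12) to the first $t-1$ steps. Since $L\le\sqrt\tau/2$ and $\rho\ge12/13$,

$$\|\mathsf P^t(\mathcal V,\cdot)-\mathsf P^t(\mathcal V',\cdot)\|_{\rm TV}\le\sqrt{2\tau}\,\rho^{\,t-1}\le2\sqrt\tau\,\rho^{\,t}.$$

By basis exchange, any two subspaces are joined by at most $k$ adjacent steps. Use the triangle inequality along such a path, and then average over $\mathcal V'\sim\pi_A$. This proves (4) for $t\ge2$. For $t\in\{0,1\}$, the right side of (4) exceeds one.

For (5), let $p_t$ be the $t$-step density with respect to $\mu$. Reversibility gives

$$\frac{p_t(\mathcal V_\star,\mathcal U)}{\varpi(\mathcal U)}-1=\frac{p_t(\mathcal U,\mathcal V_\star)-\varpi(\mathcal V_\star)}{\varpi(\mathcal V_\star)}=\frac1{\varpi(\mathcal V_\star)}\int p(\mathcal W,\mathcal V_\star)\big[\mathsf P^{t-1}(\mathcal U,d\mathcal W)-\pi_A(d\mathcal W)\big].$$

Since $\mathcal V_\star$ maximizes $\varpi$, we have $\varpi(\mathcal V_\star)\ge1$. The integrand lies in $[0,\tau^N]$ by Proposition 3.1. Applying (4) at time $t-1$ finishes the proof. ∎

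### B.3 Proof of Corollary 3.3

Let $f$ be smooth with mean zero. By (4), $\|\mathsf P^tf\|_{L^2(\pi_A)}=O(\rho^t)$. Since $\mathsf P$ is self-adjoint, the spectral measure of $f$ is supported in $[-\rho,\rho]$. Hence, with $\mathcal V\sim\pi_A$,

$$\operatorname{Var}_{\pi_A}(f)\le\tau\,\langle f,(I-\mathsf P)f\rangle=\frac\tau2\,\mathbb E\big(f(\mathcal V_+)-f(\mathcal V)\big)^2 .$$

Take $M=(2A+cI)^{1/2}$ and let $c\to\infty$. Then $\tau/c\to4$, and $\mathcal V_+=\operatorname{col}\big(V+c^{-1/2}Z+O(1/c)\big)$. Thus $\sqrt c\,(f(\mathcal V_+)-f(\mathcal V))$ tends to $\langle\nabla f,(I-VV^\top)Z\rangle$, whose second moment given $\mathcal V$ is $\|\nabla f\|^2$. This difference quotient is bounded by a constant multiple of $1+\|Z\|_F$, because $f$ is bounded and Lipschitz. Dominated convergence gives the claim. ∎

### B.4 Proof of Lemma 3.4

The map $(\mathcal V,A)\mapsto(\mathcal V^\perp,-A)$ preserves $H$ and $N$, so we may assume $k\le d/2$. Use the coordinates of Lemma D.2. Since $\mathcal V_\star$ is a leading eigenspace,

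$$H=\sum_ic_i\sin^2\theta_i,\qquad c_i=u_i^\top Au_i-w_i^\top Aw_i\ge0 .$$

Fix the frames $(u_i)$ and $(w_i)$. For $\theta\in[0,\pi/4]^k$, we have $H(2\theta)\ge2H(\theta)$. The weight $\omega$ is a product of $N-k$ absolute sines of linear forms, so $\omega(2\theta)\le2^{N-k}\omega(\theta)$. Therefore

$$\int_{[0,\pi/2]^k}e^{-H/2}\omega\,d\theta=2^k\int_{[0,\pi/4]^k}e^{-H(2\theta)/2}\omega(2\theta)\,d\theta\le2^N\int_{[0,\pi/2]^k}e^{-H}\omega\,d\theta .$$

Averaging over the frames gives $\int e^{-H/2}d\mu\le2^N\int e^{-H}d\mu$, which is the claim. ∎

### B.5 Proof of Corollary 3.5

We have $\Delta\le\varepsilon n/4$, so $\tau\le\bar\tau$. By (5) and the choice of $t$, the output density is within a factor $1\pm\varepsilon/8$ of $\varpi$, for every dataset.

Replacing one record changes $\operatorname{tr}(V^\top AV)$ by at most $\varepsilon/4$. It therefore changes the normalized density $\varpi$ by a factor of at most $e^{\varepsilon/2}$, as in McSherry and Talwar (2007). The output densities on neighboring datasets have ratio at most

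$$e^{\varepsilon/2}\,\frac{1+\varepsilon/8}{1-\varepsilon/8}\le e^\varepsilon .$$

By Lemma 3.4 and Markov's inequality, the output satisfies $\mathbb P[H>h]\le2\cdot2^Ne^{-h/2}$. The loss in the statement equals $4H/\varepsilon$. ∎

## C Proofs and Additional Details for Section 3.2

Diagonalize $A=\operatorname{diag}(a_1,\dots,a_d)$, with $a_1\ge\dots\ge a_d$. Set

$$\zeta=\xi/300,\qquad h=4N+2\log(1/\zeta),\qquad R=8dh .$$

### C.1 Removing the Low Eigenvalues

Let $d'\ge k$ be the number of indices with $a_j>a_k-R$. Let $A'$ be the leading $d'\times d'$ block of $A$. Write $\pi_{A'}$ and $H'$ for the law and energy on $k$-dimensional subspaces of $\mathbb R^{d'}$. If $d'=k$, there is only one such subspace.

**Lemma C.1.** *Suppose $\pi_{A'}$ can be sampled within total variation $\delta\le1/16$. Then $\pi_A$ can be sampled within total variation $\zeta+16\delta$. In expectation, this takes at most $16$ calls to the given sampler and $O(d^3)$ further operations.*

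*Proof.* Assume $d'<d$, since otherwise there is nothing to prove. Use the coordinates $(U,X)$ of Lemma D.3, and write $x_j^\top$, for $j>d'$, for the rows of $X$. Expanding the trace gives

$$H=H'(\mathcal U)+\sum_{j>d'}x_j^\top D_jx_j,\qquad D_j=U^\top A'U-a_jI\succ0 .\tag{13}$$

Let $m_1\ge\dots\ge m_k$ be the eigenvalues of $U^\top A'U$. Let $\mathcal G$ be the set of all $(U,X)$ for which the expression in (13) is at most $h$.

*The algorithm.* Repeat the following trial until it accepts.

1. Draw $\mathcal U$ from the given sampler, and choose a uniformly random orthonormal basis $U$ of it.
2. Draw $x_j\sim\mathsf N\big(0,(2D_j)^{-1}\big)$ independently for $j>d'$.
3. Reject if $(U,X)\notin\mathcal G$. Otherwise accept with probability $w/2$, where
$$w=\det(I-X^\top X)^{(d'-k-1)/2}\prod_{j>d'}\prod_{i\le k}\Big(\frac{a_i-a_j}{m_i-a_j}\Big)^{1/2}.$$

Return the subspace with coordinates $(U,X)$.

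*Bounding the weight.* Eigenvalue interlacing gives $m_i\le a_i$. On $\mathcal G$, we also have $\sum_i(a_i-m_i)=H'\le h$. Hence $m_i-a_j\ge R-h\ge R/2$, and

$$0\le\log\frac{a_i-a_j}{m_i-a_j}\le\frac{2(a_i-m_i)}R .$$

So the logarithm of the double product lies in $[0,dh/R]=[0,1/8]$.

Next, $D_j\succeq(R/2)I$ implies $\|X\|_F^2\le2h/R=1/(4d)$ on $\mathcal G$. In particular, $(U,X)$ are valid coordinates. Moreover, $0\le-\log\det(I-X^\top X)\le2\|X\|_F^2$, so the logarithm of the first factor of $w$ is at most $1/4$ in absolute value. Thus $1/2\le w\le2$ on $\mathcal G$.

*The case $\delta=0$.* With respect to Haar measure times Lebesgue measure, the proposal has density proportional to

$$e^{-H'}\prod_{j>d'}\det(D_j)^{1/2}e^{-x_j^\top D_jx_j}.$$

Multiplying by $w$ gives a constant multiple of $e^{-H}\det(I-X^\top X)^{(d'-k-1)/2}$. By Lemma D.3, the accepted subspace has law $\pi_A(\,\cdot\mid H\le h)$. By Lemma 3.4, this law is within $2^Ne^{-h/2}\le\zeta$ of $\pi_A$.

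Lemma 3.4 and Jensen's inequality give $\mathbb EH'\le2N\log2$. Under the proposal, the sum in (13) has mean $k(d-d')/2\le N/2$. The total is at most $h/2$, so $\mathcal G$ has probability at least $1/2$. A trial therefore accepts with probability at least $1/8$.

*General $\delta$.* The law of one trial moves by at most $\delta$ in total variation. So it accepts with probability at least $1/16$. Its law conditional on acceptance moves by at most $2\delta/(1/8)=16\delta$. ∎

### C.2 Proof of Theorem 3.6

The proof of Lemma C.1 uses $d$ and $N$ only as upper bounds on the ambient dimension and on the dimension of the Grassmannian. It therefore applies to smaller instances with the same $h$ and $R$.

Apply the lemma once. All remaining eigenvalues exceed $a_k-R$. If $d'=k$, the remaining problem is trivial.

Otherwise, pass to orthogonal complements. This gives the instance $-A'$ with rank $d'-k$, whose $(d'-k)$-th largest eigenvalue is $-a_{k+1}$. A second application of the lemma removes every $a_i\ge a_{k+1}+R$. The surviving eigenvalues of $A$ lie in $(a_k-R,\,a_{k+1}+R)$, so their spread is less than $2R$.

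If this last instance is nontrivial, pass to complements again, so that its rank is at most $k$, and run (3). Here

$$\tau=O(R)=O\big(d\,(dk+\log(1/\xi))\big).$$

By (4), $O(\tau\log(d/\xi))$ steps give error at most $\zeta$, and each step costs $O(dk^2)$.

After the inner reduction, the error is at most $17\zeta\le1/16$. After the outer one, it is at most $\zeta+16\cdot17\zeta=273\zeta\le\xi$. The chain is run at most $256$ times in expectation, which gives the stated cost. ∎

## D Auxiliary Results

We use three classical change-of-variables formulas.

**Lemma D.1** (Linear Blaschke–Petkantschin formula; Schneider and Weil, 2008, Section 7.2). *Let $1\le q\le p$, and let $\mu_{q,p}$ be the uniform law on $q$-dimensional subspaces of $\mathbb R^p$. There is a constant $c_{p,q}>0$ such that, for all measurable $f\ge0$,*

$$\int_{\mathbb R^{p\times q}}f(X)\,dX=c_{p,q}\int\!\!\int_{\mathbb R^{q\times q}}f(UB)\,|\det B|^{p-q}\,dB\,\mu_{q,p}(d\mathcal U).$$

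**Lemma D.2** (Principal angles; James, 1954). *Let $k\le d/2$ and fix a $k$-dimensional subspace $\mathcal V_\star$. Draw independently a uniform orthonormal basis $(u_i)$ of $\mathcal V_\star$, a uniform orthonormal $k$-frame $(w_i)$ in $\mathcal V_\star^\perp$, and $\theta\in[0,\pi/2]^k$ with density proportional to*

$$\omega(\theta)=\prod_i\sin^{d-2k}\theta_i\ \prod_{i<j}\big|\sin(\theta_i-\theta_j)\sin(\theta_i+\theta_j)\big|.$$

*Then the span of the vectors $\cos\theta_i\,u_i+\sin\theta_i\,w_i$ has law $\mu$.*

**Lemma D.3** (Blocks of a uniform frame; Eaton, 1989, Chapter 7; Chikuse, 2003, Chapter 3). *Let $k\le d'<d$. Write a uniform orthonormal $k$-frame in $\mathbb R^d$ as*

$$V=\begin{pmatrix}U\,(I-X^\top X)^{1/2}\\X\end{pmatrix},\qquad X\in\mathbb R^{(d-d')\times k}.$$

*Then $U$ is a uniform orthonormal $k$-frame in $\mathbb R^{d'}$, independent of $X$. The matrix $X$ has density proportional to $\det(I-X^\top X)^{(d'-k-1)/2}$ on $\{\|X\|_{\rm op}<1\}$.*
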